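# Two Linear Lemmas Suffice to Learn Strongly Unambiguous Büchi Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a *strongly unambiguous* Büchi automaton (SUBA), no infinite word labels two different final paths. Angluin, Antonopoulos and Fisman proved that SUBAs are learnable in polynomial time with membership queries and non-proper equivalence queries, where the hypotheses are mod-2 multiplicity automata that read ultimately periodic words. They deduced that SUBAs are polynomially predictable with membership queries. We give a short, self-contained proof of both statements. A path-counting identity shows that the Hankel columns associated with a SUBA of $n$ states span at most $2n^2+n$ dimensions. A hypothesis fitted to some of these columns can err only on a word with a suffix whose column lies outside their span. Learning and prediction both follow by counting dimensions. The proof needs no translation between automata, no search for a faulty position in a counterexample, and no reduction to PAC learning.

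**Keywords and phrases** Strongly unambiguous Büchi automata, Automata learning, Multiplicity automata, Polynomial predictability

## 1 Introduction

The executions of a reactive system are infinite words, so inferring a finite-state model of such a system means learning a regular ω-language. For finite words, Angluin's algorithm $\mathbf{L}^*$ [1] learns deterministic automata in polynomial time from membership and equivalence queries. For infinite words, Maler and Pnueli [13] obtained the corresponding result for a proper subclass of the regular ω-languages. Angluin, Antonopoulos and Fisman [2, Theorem 12 and Corollary 15] showed that the whole class is polynomially learnable and predictable with membership queries, provided that the size of the target is measured by a SUBA and that equivalence queries may be non-proper.

Their proof is a chain of reductions. A construction of Bousquet and Löding [5] turns the SUBA into an unambiguous automaton on finite words. This automaton is turned into a multiplicity automaton, whose dimension bounds the rank of its Hankel matrix. The algorithm of Beimel et al. [4] then learns it. Prediction is derived from exact learning by way of PAC learning.

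The main step in analyzing such a learner is to show that a counterexample forces its finite observation table to grow. Beimel et al. locate a position in the counterexample at which a linear relation breaks down. Kaznatcheev and Panangaden [11] give a compact argument of this kind, which maintains an invertible table and finds the position by binary search. Van Heerdt, Kupke, Rot and Silva [14] add all suffixes of the counterexample, as in [13]. They then invoke a lemma that one of these suffixes either destroys closedness or separates two combinations of rows.

In this work we replace the chain by two lemmas, both proved in full.

- Lemma 2 bounds the dimension directly from the SUBA. The cycles that visit a final state are counted as all cycles minus those that avoid final states. There is no intermediate automaton to construct, to prove correct, or to prove unambiguous.
- Lemma 3 says that a hypothesis fitted to a set of columns is correct on every word whose suffixes have their columns in the span of that set. Progress is measured by this span, which the learner never computes. We never show that a table grows, and never compare one hypothesis with the next. The same lemma gives prediction directly.

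Several ingredients are borrowed. The periodicity of final paths used in Lemma 2 is the key observation of [5]. The algorithm is essentially that of [14], restarted in each round, and it is the analysis that we simplify. Lemma 3 is a word-by-word form of the classical fact that a spanning set of Hankel columns determines an automaton; see Kiefer [12, §4], and Daviaud and Johnson [8] for hypotheses as solutions of linear systems. Charging mistakes to the growth of a span is familiar from the closure algorithm of Helmbold, Sloan and Warmuth [10]. The symmetry argument for prediction is the leave-one-out argument, as used by Haussler, Littlestone and Warmuth [9].

We define SUBAs in §2 and the learning models in §3. The whole proof is in §4, and §5 contains a brief discussion.

## 2 Büchi Automata and Strong Unambiguity

A *Büchi automaton* $\mathcal{A}=(\Sigma,Q,Q_0,\Delta,F)$ has a finite alphabet $\Sigma$, a finite state set $Q$, initial states $Q_0\subseteq Q$, transitions $\Delta\subseteq Q\times\Sigma\times Q$ and final states $F\subseteq Q$. A *path* on a finite or infinite word $\sigma_1\sigma_2\cdots$ is a sequence of states $q_0,q_1,\ldots$ with $(q_{i-1},\sigma_i,q_i)\in\Delta$ at every position $i$. It is *initial* if $q_0\in Q_0$. An infinite path is *final* if it visits $F$ infinitely often, and *accepting* if it is initial as well. The automaton accepts the infinite words that have an accepting path.

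The automaton is a *SUBA* if any two final paths on the same infinite word are equal, wherever they start. Carton and Michel [7] proved that every regular ω-language is accepted by some SUBA. This explains the scope of the theorem below, but its proof does not use it.

Let $\Gamma=\Sigma\cup\{\$\}$, where the separator is a new symbol. Following Calbrix, Nivat and Podelski [6], we encode the ultimately periodic words of $L\subseteq\Sigma^\omega$ by

$$L_{\$}=\{\,u\$v \mid u\in\Sigma^*,\ v\in\Sigma^+,\ uv^\omega\in L\,\}.$$

The empty word is $\varepsilon$. The suffixes of a finite word $w$ include $\varepsilon$ and $w$.

## 3 Learning and Predicting With Queries

We use the models of [2]. The learner knows $\Sigma$. Let $L$ be the target, and let $f:\Gamma^*\to \mathrm{GF}(2)$ be the characteristic function of $L_{\$}$.

A *mod-2 multiplicity automaton* (mod-2-MA) $\mathcal{H}$ of dimension $k$ consists of a row vector $\alpha$, a $k\times k$ matrix $\mu_\sigma$ for each $\sigma\in\Gamma$, and a column vector $\beta$, all over $\mathrm{GF}(2)$. Its output, which can be computed in polynomial time, is

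$$\mathcal{H}(\sigma_1\cdots\sigma_m)=\alpha\,\mu_{\sigma_1}\cdots\mu_{\sigma_m}\,\beta .$$

We allow $k=0$, in which case the output is always $0$.

A *membership query* (MQ) asks whether a given word $uv^\omega$ belongs to $L$. Since $f$ vanishes outside $\Sigma^*\$\Sigma^+$, each value of $f$ costs at most one MQ. A *non-proper equivalence query* (EQ) submits a mod-2-MA $\mathcal{H}$. The reply is "yes" if $\mathcal{H}$ computes $f$. Otherwise it is an arbitrary *counterexample* $w\in\Gamma^*$ with $\mathcal{H}(w)\neq f(w)$.

In *prediction with membership queries*, encoded words $u\$v$ of length at most $\ell$ are drawn independently from an unknown distribution. The learner receives $\ell$, a bound $s$ on the size of the target automaton, and an error bound $\delta>0$. It may draw classified examples and make MQs. It then receives one more word from the distribution and must classify it with no further queries. The class is *polynomially predictable with membership queries* if some learner runs in time polynomial in $s$, $\ell$ and $1/\delta$ and, for every target and distribution, errs with probability at most $\delta$.

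## 4 Learning SUBAs by Counting Dimensions

▶ **Theorem 1** ([2, Theorem 12]). *There is a deterministic algorithm that, given MQs and non-proper EQs for a language $L\subseteq\Sigma^\omega$ accepted by a SUBA of $n$ states, finds a mod-2-MA for $L_{\$}$. It need not know $n$. It receives at most $2n^2+n$ counterexamples, and runs in time polynomial in $n$, $|\Sigma|$ and the length of the longest counterexample.*

The *column* of a word $t\in\Gamma^*$ is the function

$$f_t:\Gamma^*\to\mathrm{GF}(2),\qquad f_t(x)=f(xt).$$

For $T\subseteq\Gamma^*$, let $V(T)$ be the span over $\mathrm{GF}(2)$ of $\{f_t\mid t\in T\}$. The first lemma bounds these spaces, and the second builds hypotheses from them.

▶ **Lemma 2.** *If $L$ is accepted by a SUBA of $n$ states, then $\dim V(\Gamma^*)\le 2n^2+n$.*

**Proof.** For $\sigma\in\Sigma$, let $M_\sigma$ be the $Q\times Q$ adjacency matrix of the transitions on $\sigma$. Let $N_\sigma$ be the same matrix with the rows and columns of final states set to zero. Extend both to words by multiplication, with $M_\varepsilon=N_\varepsilon=I$. Let $\iota$ be the characteristic row vector of $Q_0$, and write $\operatorname{diag}(A)$ for the column vector of diagonal entries of $A$. We claim that, over the integers and hence also modulo 2,

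$$f(u\$v)=\iota\,M_u\operatorname{diag}(M_v-N_v)\qquad\text{for all }u,v\in\Sigma^*. \tag{1}$$

For $v=\varepsilon$ both sides are $0$. Otherwise, the right side counts the pairs $(\pi,\gamma)$ in which $\pi$ is an initial path on $u$, ending in some state $q$, and $\gamma$ is a path on $v$ from $q$ to $q$ that visits $F$. Distinct pairs give distinct accepting paths $\pi\gamma\gamma\cdots$ on $uv^\omega$.

Every accepting path on $uv^\omega$ arises in this way. Indeed, let $\rho$ be its part after $u$, a final path on $v^\omega$. Deleting the first $|v|$ transitions of $\rho$ leaves a final path on $v^\omega$, which by strong unambiguity is $\rho$ again. So $\rho$ repeats a single cycle on $v$, and this cycle visits $F$. The right side of (1) is therefore the number of accepting paths on $uv^\omega$. There is at most one such path, which proves (1).

Now sort the words $t$ by their number of separators.

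- If $t\in\Sigma^*$, then $f_t$ vanishes outside $\Sigma^*\$\Sigma^*$, and $f_t(u\$v)=\iota M_u\operatorname{diag}(M_vM_t-N_vN_t)$. Thus $f_t$ is the image of the pair $(M_t,N_t)$ under a fixed linear map. These columns span at most $2n^2$ dimensions.
- If $t=u\$v$ with $u,v\in\Sigma^*$, then $f_t$ vanishes outside $\Sigma^*$. On $\Sigma^*$ we have $f_t(x)=\iota M_xz$, where $z=M_u\operatorname{diag}(M_v-N_v)$. Thus $f_t$ is the image of $z$ under a fixed linear map. These columns span at most $n$ dimensions.
- If $t$ has two or more separators, then $f_t=0$. ◀

▶ **Lemma 3.** *Given an oracle for any function $f:\Gamma^*\to\mathrm{GF}(2)$ and a finite set $T\subseteq\Gamma^*$, one can construct a mod-2-MA $\mathcal{H}_T$ such that*

$$\mathcal{H}_T(w)=f(w)\quad\text{whenever } f_t\in V(T)\text{ for every suffix } t \text{ of } w.$$

*The construction takes time polynomial in $|\Gamma|$, $|T|$ and the length of the longest word in $T$.*

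**Proof.** Call the vector $(f(yt))_{t\in T}$ the *row* of the word $y$. Start with $X=\emptyset$. While some $y\in\{\varepsilon\}\cup X\Gamma$ has its row outside the span of the rows of $X$, add one such $y$ to $X$. The rows of $X$ remain linearly independent, so at most $|T|$ words are added, each of length less than $|T|$.

When the loop ends, express the rows of $\varepsilon$ and of all words $x\sigma\in X\Gamma$ in terms of the rows of $X$. Gaussian elimination performs the tests in the loop and finds these coefficients within the stated time. The coefficients form a row vector $\alpha$ and matrices $\mu_\sigma$, indexed by $X$, such that

$$g(\varepsilon)=\sum_{x'\in X}\alpha(x')\,g(x'),\qquad g(x\sigma)=\sum_{x'\in X}\mu_\sigma(x,x')\,g(x')\quad(x\in X,\ \sigma\in\Gamma) \tag{2}$$

for every $g=f_t$ with $t\in T$. These equations are linear and homogeneous in $g$, so they hold for every $g\in V(T)$.

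Let $c(t)$ be the column vector $(f(xt))_{x\in X}$, and let $\mathcal{H}_T$ consist of $\alpha$, the matrices $\mu_\sigma$, and $\beta=c(\varepsilon)$. For any word $t$ with $f_t\in V(T)$, the equations (2) read

$$f(t)=\alpha\,c(t),\qquad c(\sigma t)=\mu_\sigma\,c(t).$$

If this holds for every suffix $t$ of $w=\sigma_1\cdots\sigma_m$, then

$$f(w)=\alpha\,c(\sigma_1\cdots\sigma_m)=\alpha\,\mu_{\sigma_1}c(\sigma_2\cdots\sigma_m)=\cdots=\alpha\,\mu_{\sigma_1}\cdots\mu_{\sigma_m}c(\varepsilon)=\mathcal{H}_T(w).$$

◀

**Proof of Theorem 1.** Until the reply is "yes", submit $\mathcal{H}_T$, where $T$ is the set of all suffixes of the counterexamples received so far. By Lemma 3, each counterexample has a suffix $t$ with $f_t\notin V(T)$, so it increases $\dim V(T)$. By Lemma 2, this happens at most $d=2n^2+n$ times.

If the counterexamples have length at most $\ell$, then $T$ always consists of at most $d(\ell+1)$ words of length at most $\ell$. Hence each of the at most $d+1$ hypotheses is built in polynomial time. ◀

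Using random examples in place of counterexamples gives the prediction result.

▶ **Corollary 4** ([2, Corollary 15]). *When targets are represented by SUBAs, the regular ω-languages are polynomially predictable with membership queries. For SUBAs of at most $s$ states and error bound $\delta$, it suffices to draw $\lceil(2s^2+s)/\delta\rceil$ examples.*

**Proof.** Let $d=2s^2+s$ and $m=\lceil d/\delta\rceil$. Draw $w_1,\ldots,w_m$, let $T$ be the set of their suffixes, and build $\mathcal{H}_T$ using MQs. Then request the test word $w_{m+1}$ and predict $\mathcal{H}_T(w_{m+1})$. This takes polynomial time.

For $1\le i\le m+1$, let $W_i$ be the span of the columns of the suffixes of $w_i$. Call $i$ *essential* if $W_i\not\subseteq\sum_{j\ne i}W_j$. By Lemma 3, the prediction is correct unless $m+1$ is essential. The chain $\{0\}\subseteq W_1\subseteq W_1+W_2\subseteq\cdots$ grows strictly at every essential index, so by Lemma 2 at most $d$ indices are essential. The words are independent and identically distributed, so all $m+1$ indices are equally likely to be essential. The probability of error is therefore at most $d/(m+1)<\delta$. ◀

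## 5 Discussion

We have derived both positive results of [2] from identity (1) and the linearity of the equations (2). Nothing is lost in the size of the hypotheses. The matrix $(f(xt))_{x\in X,\,t\in T}$ has independent rows, and its columns are restrictions of functions in $V(\Gamma^*)$. So every hypothesis has dimension at most $2n^2+n$, the bound that [2] obtains from [5]. Angluin, Antonopoulos, Fisman and George [3] study the size of this representation further. The price of the shorter analysis is a larger, though still polynomial, bound on the number of MQs, since we keep all suffixes of a counterexample where the algorithm of [11] selects one.

Strong unambiguity is used only to prove (1), and ordinary unambiguity would not suffice there. The deterministic automaton that alternates between two states on the letter $a$, one of them final, accepts $a^\omega$ but has no cycle on $v=a$. Our argument therefore says nothing about learning deterministic Büchi automata. Nor does it address the question raised in [2] of whether the hypotheses can themselves be SUBAs.
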